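# Critical Condition Numbers for Newton's Method With the Explicit Nonlocal Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlocal calculus replaces derivatives by weighted averages of difference quotients. Nagaraj combined the nonlocal gradient with the explicit nonlocal Hessian of Lellmann, Papafitsoros, Schönlieb and Spector to obtain a Newton method. He showed that, on a fixed smooth objective, it tracks the classical method as the kernel concentrates. We determine when its convergence can be guaranteed uniformly over strongly convex functions with Lipschitz gradient on $\mathbb R^D$, $D\ge2$.

Every radial kernel with finite first moment has a finite *critical condition number*, which does not depend on its scale. Below this number, the suitably damped method converges from every starting point to the zero of the nonlocal gradient. Above it, there is a smooth objective whose minimizer is unstable for every positive step size. We compute the infimum of the critical condition number over all kernels exactly in every dimension. It is about $19.4$ for $D=2$ and decreases to $5$ as $D\to\infty$. Gaussian and bump kernels have the same limit. More generally, we find the sharp kernel-independent lower bound for each eigenvalue of this Hessian. Spreading the kernel over many scales helps only logarithmically: among kernels supported in an annulus with ratio of radii $R$, the best critical condition number is asymptotic to $\frac{2(D+2)}{D-1}\log R$.

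## 1 Introduction

A nonlocal differential operator describes a function near a point by comparing its value there with its values throughout a neighborhood. An interaction kernel sets the weight of each comparison. The usual justification for such an operator is a localization theorem, which says that the classical derivative is recovered when the function is fixed and the kernel concentrates at the origin.

In optimization the order is often reversed. One fixes a kernel and wants a guarantee for a class of objectives. Localization does not provide this, since the class may contain functions that vary on the scale of the kernel. What matters is whether the operator preserves the structure on which the algorithm relies. For Newton's method, that structure is positivity of the Hessian.

Nagaraj [1] lists four nonlocal Hessians and builds his Newton method on the fourth, an average of central second differences introduced in [2]. His Theorems 4.4 and 4.5 compare the resulting iterates with the classical ones once the kernel is sufficiently concentrated, depending on the objective. He also proposes using the method on less regular objectives. We show that this Hessian preserves positivity only up to a finite condition number, at every scale, and we compute where the failure begins.

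### 1.1 Contributions

Our results concern this explicit Hessian, with radial kernels on $\mathbb R^D$ and $D\ge2$.

- **An exact threshold.** Theorem 2.1 gives the least possible value of each eigenvalue of the nonlocal Hessian, given bounds on the classical one. Negative eigenvalues first become possible above an explicit condition number $\kappa_D$, which decreases to $5$. At condition number $\kappa>5$, the largest possible fraction of negative eigenvalues tends to $(\kappa-5)/(\kappa-1)$ as $D\to\infty$.
- **A lower bound for every kernel.** No radial kernel preserves convexity (Theorem 2.4). A kernel supported in an annulus can tolerate a large condition number $\kappa$ only if the ratio of the radii is at least $\exp\big((1-o(1))\frac{D-1}{2(D+2)}\kappa\big)$. The constant is sharp in each dimension (Theorem 2.6).
- **Consequences for Newton's method.** For each kernel, the threshold for positivity separates global convergence of the damped method from instability at all step sizes (Theorem 4.1). A single strongly convex objective with Lipschitz gradient can send the iterates to infinity at infinitely many scales (Theorem 4.2). With Gaussian kernels and $1<\kappa<5$, the worst local convergence factor of the undamped method tends to $(\kappa-1)/(5-\kappa)$ as $D\to\infty$ (Theorem 4.3).

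### 1.2 Prior Work

The closest works are [1] and [2]. Lellmann, Papafitsoros, Schönlieb and Spector [2] prove localization of the explicit Hessian and use it to characterize second order function spaces. Mengesha and Spector [3] develop the corresponding first order theory. The identity that turns a spherical average of difference quotients into the gradient of a ball average is standard in derivative-free optimization (see [4]).

It is known that a finite difference Hessian of a convex function on a grid need not be positive semidefinite; see Aguilera and Morin [5]. Our results show that averaging over all directions and radii, as in [2], does not remove the effect. We know of no earlier eigenvalue threshold for this operator.

Other nonlocal Hessians do preserve convexity. Examples are the Jacobian of the nonlocal gradient on $\mathbb R^D$, called $H^3$ in [1], and the mean of the Gaussian estimator based on Stein's identity [6]. Each is the Hessian of a convolution with a probability density. The latter differs from the operator studied here, even when our kernel is Gaussian.

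Our proofs use three classical devices: averaging over a symmetry group, Peano kernels, and the sign-matching argument behind Chebyshev's integral inequality. We also use the fact that a convolution of log-concave functions is log-concave [7].

### 1.3 Notation and Review

Throughout, $D\ge2$ and $t_+=\max(t,0)$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm. The eigenvalues of a symmetric matrix are $\lambda_1\le\dots\le\lambda_D$.

For $0\le\mu<L$, let $\mathcal F(\mu,L)$ be the set of $u:\mathbb R^D\to\mathbb R$ such that $u-\frac\mu2\|x\|^2$ and $\frac L2\|x\|^2-u$ are convex. Equivalently, $u$ has a Lipschitz gradient and $\mu I\preceq\nabla^2u\preceq LI$ almost everywhere. When $\mu>0$, we write $\kappa=L/\mu$ and denote the minimizer by $x^*$.

A *kernel* $\rho$ is the law of $r\theta$, where $\theta$ is uniform on the unit sphere and $r>0$ is independent of $\theta$, with $\mathbb Er<\infty$. This includes every radial probability density with finite first moment. It also includes the *spherical kernel* $\sigma$, for which $r=1$, a limit of smooth densities on thin shells.

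### 1.4 Nonlocal Operators

The nonlocal gradient and the explicit nonlocal Hessian are
$$
\nabla_\rho u(x)=D\,\mathbb E\left[\frac{u(x+r\theta)-u(x)}r\,\theta\right],
$$
$$
H_\rho u(x)=\frac{D(D+2)}2\,\mathbb E\left[\frac{u(x+r\theta)-2u(x)+u(x-r\theta)}{r^2}\left(\theta\theta^T-\frac I{D+2}\right)\right].
\tag{1}
$$
The second operator is $H^4$ in [1], where its prefactor is printed as $D(D+1)/2$. We use the prefactor from [2], which reproduces the Hessian of a quadratic. The difference only rescales the step size.

We work on all of $\mathbb R^D$, so boundary effects play no part. For compactly supported kernels, these operators agree with those on a domain $\Omega$ wherever the interaction ball lies in $\Omega$.

**Definition 1.** The *convexity defect* and the *critical condition number* of $\rho$ are
$$
\gamma(\rho)=\sup\{-\lambda_1(H_\rho v(x)):v\in\mathcal F(0,1),\ x\in\mathbb R^D\},
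\qquad \kappa(\rho)=1+\frac1{\gamma(\rho)}.
$$

Both are unchanged by dilating the kernel, because $v\mapsto\delta^{-2}v(\delta\,\cdot)$ preserves $\mathcal F(0,1)$.

The members of $\mathcal F(\mu,L)$ are exactly the functions $u=\frac\mu2\|x\|^2+(L-\mu)v$ with $v\in\mathcal F(0,1)$. Applying the definition to $v$ and to $\frac12\|x\|^2-v$ gives the sharp bounds
$$
\mu_\rho I\preceq H_\rho u\preceq L_\rho I,\qquad
\mu_\rho=\mu-\gamma(\rho)(L-\mu),\quad L_\rho=L+\gamma(\rho)(L-\mu).
\tag{2}
$$
For $\mu>0$, we have $\mu_\rho>0$ exactly when $\kappa<\kappa(\rho)$.

### 1.5 Paper Organization

Section 2 studies the eigenvalues of $H_\rho$. Section 3 gives a concrete example, and Section 4 treats Newton's method. Section 5 concludes. All proofs are in the appendix, Section 6.

## 2 $2^{\text{nd}}$ Order Nonlocal Theory: Loss of Convexity

### 2.1 Sharp Eigenvalue Bounds

For $1\le j\le D-1$, let $Y_{D,j}$ have density proportional to $y^{D-j-1}(1-y^2)^{j/2}$ on $(0,1)$. Define
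$$
\psi_{D,j}(t)=t\,\mathbb E(Y_{D,j}-t)_+\quad(t\ge0),\qquad
\gamma_{D,j}=\max_t\psi_{D,j}(t),\qquad
\kappa_D=1+\frac1{\gamma_{D,1}}.
$$

**Theorem 2.1.** *For every kernel $\rho$, every $u\in\mathcal F(\mu,L)$, every $x$ and $1\le j\le D-1$,*
$$
\lambda_j(H_\rho u(x))\ge\mu-\gamma_{D,j}(L-\mu).
\tag{3}
$$
*Equality holds for $\rho=\sigma$, $x=0$ and*
$$
u(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\Big(\sqrt{x_{j+1}^2+\dots+x_D^2}-t_*\Big)_+^2,
$$
*where $t_*$ maximizes $\psi_{D,j}$. The constant remains optimal for smooth objectives and smooth compactly supported kernels. The largest eigenvalue satisfies the sharp bound $\lambda_D\ge\mu$.*

**Corollary 2.2.**

1. *We have $\min_\rho\kappa(\rho)=\kappa(\sigma)=\kappa_D$, and $\kappa_D$ decreases strictly to $5$.*
2. *Fix $\kappa=L/\mu>5$. The largest number of negative eigenvalues of $H_\rho u(x)$, over all kernels, points and $u\in\mathcal F(\mu,L)$, is $\big(\frac{\kappa-5}{\kappa-1}+o(1)\big)D$ as $D\to\infty$.*

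Evaluating the one-dimensional formula gives these rounded values.

| $D$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\kappa_D$ | 19.4 | 12.0 | 8.3 | 6.4 | 5.1 |

Changing the weights on the sphere, or replacing the integral by a quadrature rule, cannot raise this threshold.

**Proposition 2.3.** *Let $\Lambda$ be a finite measure on the unit sphere with values in the symmetric matrices, not assumed positive. Suppose that*
$$
\mathcal Hu=\int(u(\theta)-u(0))\,\Lambda(d\theta)
$$
*equals $\nabla^2u$ for every quadratic polynomial $u$. Then $\lambda_1(\mathcal Hv)\le-\gamma_{D,1}$ for some $v\in\mathcal F(0,1)$.*

### 2.2 Individual Kernels

The errors made at different radii can partly cancel. To measure the cancellation, put $\chi(t)=t(1-t)_+$ and define
$$
\Psi_\rho(t)=\mathbb E\,\psi_{D,1}(t/r),\qquad
\bar\kappa(\rho)=1+\frac1{\max\Psi_\rho},\qquad
\gamma_\infty(\rho)=\frac12\int_0^\infty\left|\frac d{dt}\mathbb E\,\chi(t/r)\right|dt.
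$$
The last quantity depends only on the law of $r$, and not on $D$.

**Theorem 2.4.** *Every kernel satisfies*
$$
\kappa_D\le\kappa(\rho)\le\bar\kappa(\rho)<\infty,
\qquad
|\gamma(\rho)-\gamma_\infty(\rho)|\le\frac3{2(D+2)}.
$$

**Corollary 2.5.**

1. *If $D\ge3$ and $\rho$ is Gaussian or uniform on a ball, then*
$$
5<\kappa(\rho)\le\bar\kappa(\rho)\le1+\frac{4D(D+2)^2}{(D-2)(D-1)^2}=5+O(1/D).
$$
2. *For the bump kernel proportional to $\exp(-1/(1-\|h\|^2))$ on the unit ball, both $\kappa(\rho)$ and $\bar\kappa(\rho)$ tend to $5$ as $D\to\infty$.*
3. *For every kernel and every $t>0$,*
$$
\mathbb P(t\le r\le2t)\le\frac{25}{\kappa(\rho)-1}.
$$

Thus the two kernel families used in [1], Gaussian and bump, asymptotically have the worst possible threshold.

### 2.3 Multiscale Kernels

By the last inequality, a kernel with a large critical condition number has little mass at any one scale. The next result gives the sharp asymptotic cost of spreading it out.

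**Theorem 2.6.** *Let $\mathcal P_R$ be the set of kernels supported in $\{\delta\le\|h\|\le R\delta\}$ for some $\delta>0$. As $R\to\infty$, uniformly in $D\ge2$,*
$$
\sup_{\rho\in\mathcal P_R}\kappa(\rho)
=\frac{2(D+2)}{D-1}\,\log R\,\Big(1+O\big((\log R)^{-1/3}\big)\Big).
$$

The kernel that attains this asymptotic value has density proportional to $\|h\|^{-D}$, tapered toward the outer radius.

## 3 Stylized Application: A Penalized Quadratic

Let $D=3$, take the spherical kernel of radius $\delta$, and consider
$$
u(x)=\frac12\|x\|^2+6\left(\sqrt{x_2^2+x_3^2}-\frac\delta3\right)_+^2.
$$
This is a quadratic with a standard penalty for leaving a cylinder. It belongs to $\mathcal F(1,13)$. The penalty vanishes inside the cylinder, so a classical Newton step from any interior point reaches the minimizer.

On the $x_1$-axis, the nonlocal gradient is exactly $(x_1,0,0)$. The nonlocal Hessian is diagonal there, and Lemma 6.1 gives its first entry as
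$$
1-12\,\psi_{3,1}(1/3)=1-4\int_{1/3}^1(1-y^2)^{3/2}\,dy\approx-0.096.
$$
A full nonlocal Newton step therefore multiplies $x_1$ by more than $11$. Damping slows this growth but does not reverse it, since the Newton direction points uphill. None of these numbers depends on $\delta$.

## 4 $2^{\text{nd}}$ Order Nonlocal Methods

Throughout this section, $0<\mu<L$. The nonlocal Newton method of [1] is
$$
x^{k+1}=x^k-\beta^k\,(H_\rho u(x^k))^{-1}\nabla_\rho u(x^k).
\tag{4}
$$
For $u\in\mathcal F(\mu,L)$, the nonlocal gradient has a unique zero $x_\rho$, and $\|x_\rho-x^*\|\le\kappa\,\mathbb Er$ (Section 6.1). All our counterexamples have $x_\rho=x^*$, so their failure is not caused by a displaced minimizer.

### 4.1 The Convergence Threshold

**Theorem 4.1.** *Fix a kernel $\rho$.*

1. *Suppose $\kappa<\kappa(\rho)$. For every $u\in\mathcal F(\mu,L)$, every starting point and every constant step $0<\beta\le\mu_\rho/L$, iteration (4) converges linearly to $x_\rho$.*
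2. *Suppose $\kappa>\kappa(\rho)$. There are a smooth $u\in\mathcal F(\mu,L)$ with $x_\rho=x^*=0$, a ball $B$ about $0$ on which $H_\rho u$ is invertible, and $c>0$, such that*
$$
|x_1^{k+1}|\ge(1+c\beta^k)|x_1^k|\qquad\text{whenever }x^k\in B,\ \beta^k\ge0.
$$
*Consequently, no run with nonnegative steps converges to the minimizer unless it lands exactly on the hyperplane $x_1=0$.*

The second statement covers steps chosen by any line search over $\beta\ge0$.

### 4.2 Divergence at Infinitely Many Scales

For a fixed $C^2$ objective in $\mathcal F(\mu,L)$, localization eventually restores positivity near the minimizer. A Lipschitz gradient is not enough for this. Write $x=(x_1,z)$, with $z\in\mathbb R^{D-1}$.

**Theorem 4.2.** *Suppose $\kappa>\bar\kappa(\rho)$, and let $\rho_n$ be the dilations of $\rho$ by factors $\delta_n\to0$. There is a single $u\in\mathcal F(\mu,L)$, with minimizer $0$, for which the following holds for infinitely many $n$.*

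*There is an $\epsilon_n>0$ such that iteration (4) with kernel $\rho_n$ satisfies $\|x^k\|\to\infty$ whenever*
$$
x_1^0\ne0,\qquad \|z^0\|<\epsilon_n,\qquad 0<\beta^k\le\frac1{4\kappa^2},\qquad \sum_k\beta^k=\infty.
$$
*If $z^0=0$, the upper bound on the steps is unnecessary.*

For spherical kernels, $\bar\kappa(\rho)=\kappa_D$, so this applies throughout the range above the threshold.

### 4.3 The Local Rate

Below the threshold, the undamped map $x\mapsto x-(H_\rho u(x))^{-1}\nabla_\rho u(x)$ is differentiable at $x_\rho$. Let $q(\rho,\kappa)$ be the supremum, over $u\in\mathcal F(\mu,L)$, of the spectral radius of its derivative there. Quadratic convergence on the class would require $q=0$.

**Theorem 4.3.** *Let $1<\kappa<\kappa(\rho)$ and $\gamma=\gamma(\rho)$. Then*
$$
0<\frac{\gamma(\kappa-1)}{1-\gamma(\kappa-1)}
\le q(\rho,\kappa)\le
\frac{(\gamma+3/\sqrt D)(\kappa-1)}{1-\gamma(\kappa-1)}.
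$$
*The lower bound holds already over smooth objectives with $x_\rho=x^*$. For spherical, Gaussian, uniform ball and bump kernels, and fixed $1<\kappa<5$,*
$$
\lim_{D\to\infty}q(\rho,\kappa)=\frac{\kappa-1}{5-\kappa}.
$$

This quantifies the loss of quadratic convergence anticipated after Theorem 4.5 of [1]. For these kernels in high dimension, full steps lose local stability near $\kappa=3$. Damping extends the usable range to about $5$.

## 5 Concluding Remarks

The critical condition number limits any convergence theorem for (4) that is uniform over $\mathcal F(\mu,L)$. Shrinking the kernel does not change it, and enlarging the range of scales raises it only logarithmically.

The obstruction has a simple form. Lemma 6.2 writes $H_\rho u$ as a positive average of classical Hessians plus a scalar multiple of the identity. Removing the scalar term, or using the Jacobian of the nonlocal gradient, restores the bounds $\mu I$ and $LI$ for every condition number.

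For a particular nonspherical kernel in a fixed dimension, such as the planar Gaussian, we have only bounded $\kappa(\rho)$ from both sides. We have also not treated the dynamics at $\kappa=\kappa(\rho)$.

## 6 Appendix

### 6.1 Nonlocal Gradients and Hessians: Three Lemmas

For symmetric $A$,
$$
\mathbb E[(\theta^TA\theta)\theta\theta^T]=\frac{2A+(\operatorname{tr}A)I}{D(D+2)}.
$$
This shows that (1) is exact on quadratics. For $u\in\mathcal F(\mu,L)$, the difference quotient in (1) lies in $[\mu,L]$. Hence $H_\rho u$ is bounded and continuous. Its trace is $D$ times the mean of that quotient, so
$$
\operatorname{tr}H_\rho u\ge D\mu.
\tag{5}
$$
Both nonlocal operators commute with translations, orthogonal changes of variables and mollification. These operations, and averaging over a compact group of orthogonal maps, preserve $\mathcal F(\mu,L)$.

Let $\xi$ be uniform in the unit ball and independent of $r$. By the divergence theorem,
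$$
\nabla_\rho u(x)=\mathbb E\,\nabla u(x+r\xi)=\nabla u_\rho(x),\qquad
u_\rho(x):=\mathbb E[u(x+r\xi)-u(r\xi)].
\tag{6}
$$
The expectations exist because $\mathbb Er<\infty$, and $u_\rho\in\mathcal F(\mu,L)$. The Hessian $J_\rho u:=\nabla^2u_\rho$ is continuous, being the convolution of a bounded function with an integrable density. If $\mu>0$, then $u_\rho$ has a unique minimizer $x_\rho$, and
$$
\mu\|x_\rho-x^*\|\le\|\nabla u_\rho(x^*)\|\le L\,\mathbb Er.
$$

Now fix $1\le j\le D-1$, and split $\mathbb R^D=\mathbb R^j\times\mathbb R^{D-j}$. Let $s$ and $y$ be the lengths of the two components of $\theta$. Thus $s^2+y^2=1$ and $\mathbb Es^2=j/D$. For an even function $v$, equation (1) gives
$$
T_j(v):=\frac1j\sum_{i=1}^j(H_\sigma v(0))_{ii}
=\mathbb E[(v(\theta)-v(0))\,\omega],\qquad
\omega=D\left(\frac{D+2}j s^2-1\right).
\tag{7}
$$
Note that $\mathbb E\omega=2$.

Call $V:[0,\infty)\to\mathbb R$ a *profile* if $V'$ is Lipschitz, $V(0)=V'(0)=0$, and $0\le V''\le1$ almost everywhere.

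**Lemma 6.1.** *Let $V$ be a profile and $v(x)=V(\|(x_{j+1},\dots,x_D)\|)$. Then $v\in\mathcal F(0,1)$ and*
$$
T_j(v)=\mathbb E[V(y)\omega]=\int_0^1V''(t)\psi_{D,j}'(t)\,dt.
\tag{8}
$$
*The function $\psi_{D,j}$ is unimodal and vanishes at $0$ and $1$. For $j=1$ and any kernel,*
$$
(H_\rho v(0))_{11}=\int_0^\infty V''(t)\Psi_\rho'(t)\,dt.
\tag{9}
$$

*Proof.* Both $V(t)$ and $t^2/2-V(t)$ are convex and nondecreasing. This gives $v\in\mathcal F(0,1)$.

Put $d=D-j$ and $Y=Y_{D,j}$. The density of $y$ is $c\,y^{d-1}(1-y^2)^{j/2-1}$ for a constant $c$. Multiplying it by $\frac Dj(1-y^2)$ gives the density of $Y$. Moreover, $\omega=\frac Dj(d+2-(D+2)y^2)$, and
$$
\big[y^{d+2}(1-y^2)^{j/2}\big]'
=y^{d+1}(1-y^2)^{j/2-1}\big(d+2-(D+2)y^2\big).
$$
Since $V(y)/y^2$ is bounded, integration by parts has no boundary terms and yields
$$
\mathbb E[V(y)\omega]
=\frac{Dc}j\int_0^1\frac{V(y)}{y^2}\big[y^{d+2}(1-y^2)^{j/2}\big]'\,dy
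=\mathbb E[2V(Y)-YV'(Y)].
$$
Equation (8) follows from
$$
2V(Y)-YV'(Y)=\int_0^Y(Y-2t)V''(t)\,dt,\qquad
\psi_{D,j}'(t)=\mathbb E[(Y-2t)\mathbf 1_{t<Y}].
\tag{10}
$$

The density of $Y$ is log-concave. Hence so is its convolution with $t\mapsto(-t)_+$, which is $\mathbb E(Y-t)_+$. Multiplication by $t$ preserves log-concavity on $(0,1)$, so $\psi_{D,j}$ is unimodal.

Finally, at radius $r$ the right side of (8) becomes $\int_0^1V''(rt)\psi_{D,j}'(t)\,dt$. Changing variables and averaging over $r$ proves (9). ∎

For the second lemma, define on $[0,1]$
$$
p(t)=\frac{D(D+2)}2t^{D-1}(1-t^2),\qquad
\varphi(t)=\frac{Dt+t^{D+2}}{D+1}-t^2,
$$
and extend both by zero. The function $p$ is a probability density. The function $\varphi$ vanishes at both endpoints and is nonnegative by the weighted arithmetic–geometric mean inequality. Also,
$$
\chi(t)-\varphi(t)=\frac{t-t^{D+2}}{D+1}\quad(0\le t\le1),\qquad
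\int_0^1\varphi(t)\frac{dt}t=\frac D{2(D+2)}.
\tag{11}
$$
Set $p_\rho(t)=\mathbb E[r^{-1}p(t/r)]$ and $\Phi_\rho(t)=\mathbb E\,\varphi(t/r)$. Both $\Phi_\rho$ and $\Psi_\rho$ are absolutely continuous with integrable derivatives, and they vanish at $0$ and at infinity.

**Lemma 6.2.** *For smooth $u\in\mathcal F(\mu,L)$, we have $H_\rho u(x)=A_\rho u(x)+c_\rho u(x)\,I$, where*
$$
A_\rho u(x)=\int_0^\infty p_\rho(t)\,\mathbb E[\nabla^2u(x+t\theta)]\,dt,
$$
$$
c_\rho u(x)=\int_0^\infty\Phi_\rho'(t)\,\mathbb E[\theta^T\nabla^2u(x+t\theta)\theta]\,dt.
$$
*In particular, $\mu I\preceq A_\rho u\preceq LI$ and $|c_\rho u|\le\frac{L-\mu}2\int_0^\infty|\Phi_\rho'|$.*

*Proof.* By translation, scaling and averaging over $r$, it suffices to take $\rho=\sigma$, $x=0$ and $u(0)=0$. Two integrations by parts on the unit ball $B$ give
$$
\int_B\frac{1-\|h\|^2}2\nabla^2u(h)\,dh
=\int_{\partial B}u(h)hh^T\,dS-I\int_Bu(h)\,dh.
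$$
Multiply by $D(D+2)/|\partial B|$ and compare with (1). With $U(t)=\mathbb Eu(t\theta)$, we obtain
$$
H_\sigma u(0)-A_\sigma u(0)=\left(D(D+2)\int_0^1U(t)t^{D-1}\,dt-DU(1)\right)I.
$$
Since $U(0)=U'(0)=0$, we may substitute $U(t)=\int_0^t(t-a)U''(a)\,da$. The coefficient of $U''(a)$ is
$$
D(D+2)\int_a^1(t-a)t^{D-1}\,dt-D(1-a)
=\frac D{D+1}-2a+\frac{D+2}{D+1}a^{D+1}=\varphi'(a).
$$
This proves the identity. The bound on $c_\rho u$ follows from $\mu\le U''\le L$ and $\int\Phi_\rho'=0$. ∎

**Lemma 6.3.** *Let $\mu>0$ and $\epsilon>0$. There is a smooth $u\in\mathcal F(\mu,L)$, invariant under $O(1)\times O(D-1)$, such that $x_\rho=x^*=0$ and*
$$
H_\rho u(0)=\operatorname{diag}(a,bI_{D-1}),\qquad \mu_\rho\le a<\mu_\rho+\epsilon.
$$
*The matrix $J_\rho u(0)$ is diagonal, and $H_\rho u$ and $\nabla_\rho u$ are smooth.*

*Proof.* By sharpness of (2), after a translation and rotation we can choose $u$ with $(H_\rho u(0))_{11}<\mu_\rho+\epsilon$. Averaging over $O(1)\times O(D-1)$ leaves this entry unchanged. By continuity of $H_\rho u$, convolution with a sufficiently narrow radial mollifier preserves the strict inequality. It also makes $u$ and both nonlocal derivatives smooth. The remaining statements follow from the symmetry. ∎

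### 6.2 Proof of Theorem 2.1

It suffices to consider $v\in\mathcal F(0,1)$ and $x=0$. We first show that $T_j(v)\ge-\gamma_{D,j}$.

Averaging over $O(j)\times O(D-j)$ does not change the partial trace $T_j(v)$. We may therefore assume that $v$ depends only on the lengths of its two components. Put $w(s,y)=v(se_1+ye_D)$. This function is convex and even in each variable, so it is nondecreasing in $s\ge0$.

The weight $\omega$ has the sign of $s-s_0$, where $s_0=\sqrt{j/(D+2)}$. Define the profile
$$
V(y)=w(s_0,y)-w(s_0,0).
$$
Using (7) and $\mathbb E\omega=2$, write
$$
T_j(v)=\mathbb E\big[(w(s,y)-w(s_0,y))\omega\big]
+2\big(w(s_0,0)-w(0,0)\big)+\mathbb E[V(y)\omega].
$$
The first two terms are nonnegative. By Lemma 6.1, the last is at least
$$
-\int_0^1(-\psi_{D,j}')_+\,dt=-\gamma_{D,j}.
$$

Scaling, rotating and averaging over $r$ now show that
$$
\frac1j\operatorname{tr}\big(\Pi H_\rho v(0)\big)\ge-\gamma_{D,j}
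$$
for every orthogonal projection $\Pi$ of rank $j$. Take the projection onto the first $j$ eigenvectors. The left side is then at most $\lambda_j$, which proves (3).

For equality, take the profile $V(t)=\frac12(t-t_*)_+^2$. Symmetry and (8) give
$$
H_\sigma v(0)=\operatorname{diag}(-\gamma_{D,j}I_j,\ bI_{D-j}).
$$
Here $b>0$ by (5), so $\lambda_j=-\gamma_{D,j}$. Replacing $\sigma$ by a smooth density on a thin shell, and then mollifying $v$, changes this matrix arbitrarily little.

The bound $\lambda_D\ge\mu$ follows from (5) and is attained by $\frac\mu2\|x\|^2$. ∎

### 6.3 Proof of Corollary 2.2

Theorem 2.1 gives $\min_\rho\kappa(\rho)=\kappa(\sigma)=\kappa_D$. The ratio of the densities of $Y_{D+1,1}$ and $Y_{D,1}$ is strictly increasing. Thus $\psi_{D+1,1}>\psi_{D,1}$ on $(0,1)$, and $\kappa_D$ decreases strictly.

For $Y=Y_{D,j}$, the inequalities $t(Y-t)\le t(Y-t)_+\le Y^2/4$ give
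$$
\frac{(\mathbb EY)^2}4\le\gamma_{D,j}\le\frac{\mathbb EY^2}4.
$$
The variable $Y^2$ has the beta distribution with parameters $\frac{D-j}2$ and $\frac{j+2}2$. Its mean is $\frac{D-j}{D+2}$ and its variance is at most $\frac1{2(D+4)}$. Hence $\gamma_{D,j}\to(1-\alpha)/4$ whenever $D\to\infty$ and $j/D\to\alpha$. In particular, $\kappa_D\to5$.

By Theorem 2.1, at least $j$ negative eigenvalues can occur exactly when $(\kappa-1)\gamma_{D,j}>1$. For large $D$, this holds if $\alpha<1-4/(\kappa-1)$ and fails if $\alpha>1-4/(\kappa-1)$. ∎

### 6.4 Proof of Proposition 2.3

For a unit vector $e$, let
$$
v_e(x)=\tfrac12\big(\|x-(e^Tx)e\|-t_*\big)_+^2,
$$
where $t_*$ maximizes $\psi_{D,1}$. Choose $e$ uniformly. Orthogonal symmetry gives $\mathbb E_e[v_e(\theta)ee^T]=c_1\theta\theta^T+c_2I$, with constants independent of $\theta$. Therefore
$$
\mathbb E_e[e^T(\mathcal Hv_e)e]
=c_1\int\theta^T\Lambda(d\theta)\theta+c_2\int\operatorname{tr}\Lambda(d\theta).
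$$
Exactness on $x_ix_l$ gives $\int\theta_i\theta_l\,\Lambda_{il}(d\theta)=1+\mathbf 1_{i=l}$, so the first integral is $D(D+1)$. Exactness on $\|x\|^2$ shows that the second is $2D$.

The expectation is thus the same for all rules satisfying the hypothesis. For the rule $u\mapsto H_\sigma u(0)$, it equals $-\gamma_{D,1}$. Some $e$ must give a value no larger than this. ∎

### 6.5 Proof of Theorem 2.4

Since $\psi_{D,1}>0$ on $(0,1)$, we have $\max\Psi_\rho>0$. Apply (9) with $V''=\mathbf 1_{\{\Psi_\rho'<0\}}$ to bound $\gamma(\rho)$ from below. Lemma 6.2 and mollification bound it from above. Together they give
$$
\max\Psi_\rho\le\frac12\int|\Psi_\rho'|\le\gamma(\rho)\le\frac12\int|\Phi_\rho'|.
\tag{12}
$$
With Theorem 2.1, this proves the first assertion.

Let $Y=Y_{D,1}$. In (10), consider $t<Y$ and $Y<t<1$ separately to get
$$
\int|\chi'-\psi_{D,1}'|\le\mathbb E[Y(1-Y)+(1-Y)]=\frac3{D+2}.
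$$
By (11), $\int|\chi'-\varphi'|\le2/(D+1)$. Dilation preserves total variation, and averaging cannot increase it. Hence
$$
\frac12\int|\Psi_\rho'|\ge\gamma_\infty(\rho)-\frac3{2(D+2)},\qquad
\frac12\int|\Phi_\rho'|\le\gamma_\infty(\rho)+\frac1{D+1}.
\tag{13}
$$
Since $\frac1{D+1}\le\frac3{2(D+2)}$, the second assertion follows. ∎

### 6.6 Proof of Corollary 2.5

Take $Y=Y_{D,1}$ independent of $r$. When $\mathbb Er^{-2}$ is finite,
$$
\Psi_\rho(t)\ge t\,\mathbb EY\,\mathbb Er^{-1}-t^2\,\mathbb Er^{-2}.
$$
Maximize over $t$ and use $\mathbb EY\ge\mathbb EY^2$ to obtain
$$
\max\Psi_\rho\ge\frac14\left(\frac{D-1}{D+2}\right)^2\frac{(\mathbb Er^{-1})^2}{\mathbb Er^{-2}}.
$$
For the standard Gaussian, $\mathbb Er^{-1}\ge D^{-1/2}$ and $\mathbb Er^{-2}=1/(D-2)$. For the unit ball, $\mathbb Er^{-1}\ge1$ and $\mathbb Er^{-2}=D/(D-2)$. This proves part 1.

For the bump kernel, $r$ has density proportional to $r^{D-1}e^{-1/(1-r^2)}$ on $(0,1)$. Both $r$ and $Y$ tend to $1$ in probability. Bounded convergence gives $\Psi_\rho(1/2)\to1/4$, which proves part 2.

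For part 3, direct integration gives
$$
\psi_{2,1}(1/2)=\frac{3\sqrt3}{8\pi}-\frac16>\frac1{25},\qquad
\psi_{2,1}(1/4)\ge\frac14\left(\frac4{3\pi}-\frac14\right)>\frac1{25}.
$$
By unimodality and monotonicity in $D$, we have $\psi_{D,1}\ge1/25$ on $[1/4,1/2]$. Thus $\gamma(\rho)\ge\Psi_\rho(t/2)\ge\mathbb P(t\le r\le2t)/25$. ∎

### 6.7 Proof of Theorem 2.6

Put $T=\log R$ and $m=\frac{D-1}{2(D+2)}\ge\frac18$. We may take $\delta=1$ and $T$ large. It suffices to prove
$$
\inf_{\rho\in\mathcal P_R}\gamma(\rho)=\frac mT\big(1+O(T^{-1/3})\big).
$$

**Lower bound on the defect.** Let $Y=Y_{D,1}$, so that $\mathbb EY^2=2m$. Since $1\le r\le R$,
$$
\int_{1/T}^R\Psi_\rho(t)\frac{dt}t
=\frac12\mathbb E\left(Y-\frac1{Tr}\right)_+^2\ge m-\frac1T.
$$
By (12), it follows that $\gamma(\rho)\ge(m-1/T)/(T+\log T)$.

**A matrix inequality.** Let $0\preceq M\preceq I$, let $e,\theta$ be unit vectors, and let $P>0$, $Q\ge0$. We claim that
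$$
Q\,\theta^TM\theta-P\,e^TMe\le Q\big(1-(e^T\theta)^2\big)+\frac{Q^2}{4P}.
\tag{14}
$$
On a plane containing $e$ and $\theta$, the matrix $Q\theta\theta^T-Pee^T$ has trace $Q-P$ and determinant $-PQ(1-(e^T\theta)^2)$. It has one eigenvalue $\lambda\ge0$ and one nonpositive eigenvalue there, and it vanishes on the orthogonal complement. The left side of (14) is therefore at most $\lambda$. The characteristic equation gives
$$
P\lambda=PQ\big(1-(e^T\theta)^2\big)+\lambda(Q-\lambda).
$$
The last term is at most $Q^2/4$, which proves the claim.

**Construction.** Put $W=T^{2/3}$ and
$$
g(\tau)=\min\{1,(\tau-T+W)_+/W\},\qquad f=\mathbf 1_{[0,\infty)}-g.
$$
Let $\log r$ have density $f/C$, where $C=T-W/2$. Then $1\le r\le R$.

We express Lemma 6.2 in the variable $\tau=\log t$. First,
$$
C\,\Phi_\rho(e^\tau)=\int_0^\infty\varphi(e^{-a})f(\tau+a)\,da.
$$
The contribution of $\mathbf 1_{[0,\infty)}$ is nondecreasing in $\tau$. The derivative of this expression is therefore at least $-Q(\tau)$, where
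$$
Q(\tau)=\int_0^\infty\varphi(e^{-a})g'(\tau+a)\,da.
$$
The function $Q$ vanishes for $\tau>T$. By (11) and $\varphi(t)\le t$,
$$
\int_{\mathbb R}Q=\frac D{2(D+2)},\qquad
0\le Q\le\frac1{2W},\qquad
\int_{-\infty}^0Q\le e^{-(T-W)}.
\tag{15}
$$

Second,
$$
P(\tau):=Ce^\tau p_\rho(e^\tau)=\mathbb Ef(\tau+S),
$$
where $e^{-S}$ has density $p$. Here $S\ge0$ and $\mathbb ES=\frac1D+\frac1{D+2}\le1$. Since $f$ is $1/W$-Lipschitz on $[0,\infty)$, on the interval $G=[0,T-2\sqrt W]$ we have
$$
P\ge\frac2{\sqrt W}-\frac1W\ge\frac1{\sqrt W}.
$$

Let $v\in\mathcal F(0,1)$ be smooth and let $e$ be a unit vector. Writing $M=\nabla^2v(x+\exp(\tau)\theta)$, Lemma 6.2 gives
$$
-C\,e^TH_\rho v(x)e\le\int_{\mathbb R}\mathbb E\big[Q(\tau)\,\theta^TM\theta-P(\tau)\,e^TMe\big]\,d\tau.
$$
On $G$, apply (14) and $\mathbb E(e^T\theta)^2=1/D$. Outside $G$, bound the integrand by $Q$. Using (15), and mollifying to cover every $v\in\mathcal F(0,1)$, we obtain
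$$
C\gamma(\rho)\le
\left(\frac{D-1}D+\frac1{8\sqrt W}\right)\frac D{2(D+2)}
+\frac1{\sqrt W}+e^{-(T-W)}
=m+O(T^{-1/3}).
$$
Since $C=T(1-O(T^{-1/3}))$ and $m\ge1/8$, the result follows uniformly in $D$. ∎

### 6.8 Proof of Theorem 4.1

**Part 1.** Write $g=\nabla u_\rho(x^k)$ and $H=H_\rho u(x^k)$. By (2), (6) and $\beta L\le\mu_\rho$,
$$
u_\rho(x^{k+1})-u_\rho(x^k)
\le-\beta g^TH^{-1}g+\frac{L\beta^2}2\|H^{-1}g\|^2
\le-\frac\beta2g^TH^{-1}g
\le-\frac\beta{2L_\rho}\|g\|^2.
$$
Strong convexity gives $\|g\|^2\ge2\mu(u_\rho(x^k)-\min u_\rho)$. The objective gap therefore contracts by the factor $1-\beta\mu/L_\rho$. This gap is at least $\frac\mu2\|x^k-x_\rho\|^2$, which proves linear convergence.

**Part 2.** Now $\mu_\rho<0$, so Lemma 6.3 provides an objective with $a<0$. By (5), $b>0$. Hence $N=(H_\rho u)^{-1}\nabla_\rho u$ is smooth near $0$.

By symmetry, $N_1$ vanishes on $x_1=0$. Also,
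$$
\partial_1N_1(0)=\frac{(J_\rho u(0))_{11}}a<0.
$$
Choose a ball $B$ about $0$ on which $\partial_1N_1\le-c<0$. Integrating in $x_1$ gives $x_1N_1(x)\le-cx_1^2$ on $B$, which implies the stated inequality.

A run converging to $0$ eventually stays in $B$. From then on, $|x_1^k|$ is nondecreasing and tends to zero, so it equals zero. ∎

### 6.9 Proof of Theorem 4.2

Since $(\kappa-1)\max\Psi_\rho>1$ and $\Psi_\rho(\infty)=0$, we can choose $0<\eta<t_1<t_2<1/\eta$ such that
$$
(\kappa-1)\left(\Psi_\rho(t_1)-\Psi_\rho(t_2)-\int_{t\notin[\eta,1/\eta]}|\Psi_\rho'(t)|\,dt\right)>1.
\tag{16}
$$
Choose a subsequence with $\delta_{n_{i+1}}\le\eta^2\delta_{n_i}$. Let $V$ be the profile for which $V''$ is the indicator of $\bigcup_i[t_1\delta_{n_i},t_2\delta_{n_i}]$, and set
$$
u(x_1,z)=\frac\mu2\|x\|^2+(L-\mu)V(\|z\|).
$$

Fix $n=n_i$. On $[\eta,1/\eta]$, the function $V''(\delta_nt)$ is the indicator of $[t_1,t_2]$. Equations (9) and (16) therefore give $(H_{\rho_n}u(0))_{11}<0$.

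The second term of $u$ is independent of $x_1$. Reflection in the first coordinate shows that
$$
\nabla_{\rho_n}u(x)=(\mu x_1,g(z)),\qquad
H_{\rho_n}u(x)=\operatorname{diag}(a(z),M(z)),
$$
with $a$ and $M$ continuous. We have $a(0)<0$ and, by symmetry and (5), $M(0)=bI$ with $b\ge\mu$. Since $g(0)=0$, equation (6) gives $z^Tg(z)\ge\mu\|z\|^2$ and $\|g(z)\|\le L\|z\|$.

Put $d(z)=M(z)^{-1}g(z)$. For a sufficiently small $\epsilon_n$ and all $\|z\|<\epsilon_n$,
$$
2a(0)\le a(z)<0,\qquad
z^Td(z)\ge\frac\mu{2b}\|z\|^2,\qquad
\|d(z)\|\le\frac{2L}b\|z\|.
$$
Consequently,
$$
\|z-\beta d(z)\|^2\le\left(1-\frac{\beta\mu}b+\frac{4\beta^2L^2}{b^2}\right)\|z\|^2\le\|z\|^2
$$
for $0<\beta\le1/(4\kappa^2)$. The iterates thus stay in the cylinder $\|z\|<\epsilon_n$. If $z^0=0$, they stay on its axis for all step sizes. In either case,
$$
|x_1^{k+1}|\ge\left(1+\frac{\mu\beta^k}{2|a(0)|}\right)|x_1^k|.
$$
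The product of these factors diverges when $\sum_k\beta^k=\infty$. ∎

### 6.10 Proof of Theorem 4.3

The matrix field $H_\rho u$ is continuous and invertible. The field $\nabla_\rho u$ is $C^1$ and vanishes at $x_\rho$. The undamped map is therefore differentiable there, with derivative
$$
I-H^{-1}J=H^{-1}(H-J),\qquad H=H_\rho u(x_\rho),\quad J=J_\rho u(x_\rho).
$$

**Lower bound.** For the objective in Lemma 6.3, this matrix has the eigenvalue
$$
1-\frac{J_{11}}a\le1-\frac\mu{\mu_\rho+\epsilon}.
$$
Letting $\epsilon\to0$ gives $q\ge\mu/\mu_\rho-1$, which is the stated bound. It is positive by Theorem 2.4.

**Upper bound.** Since $\|H^{-1}\|\le1/\mu_\rho$, it suffices to prove at every point that
$$
\|H_\rho u-J_\rho u\|\le(L-\mu)\big(\gamma+3/\sqrt D\big).
\tag{17}
$$
Both matrix fields are continuous and commute with mollification, so we may assume that $u$ is smooth.

Put $\ell=(L-\mu)/2$ and $w=u-\frac{L+\mu}4\|x\|^2$. Then $\|\nabla^2w\|\le\ell$. For a unit vector $e$, define
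$$
b(t)=e^T\mathbb E[\nabla^2w(x+t\xi)]e
=\frac Dt\,\mathbb E[(e^T\theta)\,e^T\nabla w(x+t\theta)].
$$
These two expressions give $|b|\le\ell$ and $|(tb)'|\le D\ell\,\mathbb E|e^T\theta|\le\sqrt D\,\ell$. Hence, for $0<a<1$,
$$
|b(r)-b(ar)|\le(1-a)(\sqrt D+1)\ell.
$$

Let $S$ be independent of $\xi$ and $r$, with density $(D+2)a^{D+1}$ on $(0,1)$. Then $\|S\xi\|$ has density $p$, and $\mathbb E(1-S)=1/(D+3)$. Thus
$$
|e^T(J_\rho u-A_\rho u)e|=|\mathbb E[b(r)-b(Sr)]|
\le\frac{\sqrt D+1}{D+3}\,\ell.
$$
Combine this with Lemma 6.2, (12) and (13) to obtain
$$
\frac{\|H_\rho u-J_\rho u\|}{L-\mu}
\le\gamma+\frac3{2(D+2)}+\frac1{D+1}+\frac{\sqrt D+1}{2(D+3)}.
$$
Each of the last three terms is at most $1/\sqrt D$. This proves (17).

For the four listed kernel families, Corollaries 2.2 and 2.5 give $\gamma\to1/4$. Both bounds on $q$ therefore converge to $(\kappa-1)/(5-\kappa)$. ∎
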